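\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cS}{{\cal S}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\Cov}{\mathop{\rm Cov}\nolimits}
\newcommand{\codim}{\mathop{\rm codim}}
\newcommand{\Rc}{R_{\rm cvx}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\pf}{\noindent{\em Proof: }}
\newcommand{\epf}{\hfill$\diamond$\smallskip}

\begin{document}
\title{The price of avoiding binning in dense sensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the total rate needed to reconstruct a stationary Gaussian field on $[0,1]$, with mean square error $D$, from sensors that do not use binning. We consider all schemes in which each sensor applies a vector quantizer with convex cells to its own samples and entropy-codes the index separately. This includes every nearest-neighbor encoder. The number and placement of the sensors, their schedules, the blocklength and the decoder are arbitrary. For the Gauss-Markov field with autocorrelation $e^{-\alpha|\tau|}$, we show that the least sum rate is $(\alpha/6+o(1))D^{-1}\log(1/D)$ nats as $D\to0$. The point-to-point scheme of Kashyap, Lastras-Monta\~no, Xia and Liu can therefore be improved within this class by an asymptotic factor of exactly six, and scalar quantizers with linear interpolation are asymptotically optimal in the class. More generally, if the spectral density is comparable to $(1+|\omega|)^{-2\nu-1}$ for some $\nu>0$, the least sum rate is of order $D^{-1/(2\nu)}\log(1/D)$. For each of these fields, distributed coding is better by a factor of order $\log(1/D)$.
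\end{abstract}

\section{Introduction}

In this paper, we consider sensors that observe a random field along a line segment and report to a fusion center, which must reconstruct the whole field. Nearby sensors see almost the same values. We ask how much of this redundancy can be removed if the sensors use only ordinary quantizers.

Marco, Duarte-Melo, Liu and Neuhoff~\cite{mdln} showed that if all sensors apply one fixed scalar quantizer, the sum rate grows without bound with the number of sensors (see also~\cite{mn}). Kashyap, Lastras-Monta\~no, Xia and Liu~\cite{klxl} then gave two schemes whose sum rates stay bounded. The first uses distributed coding, that is, vector quantization followed by binning. Its limiting rate is studied further in~\cite{np}. The second is a point-to-point scheme, in which the sensors take turns and an active sensor uses a standard scalar or vector quantizer.

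In the examples of~\cite{klxl} the second scheme needs a much higher rate than the first, and the authors note that part of the difference comes from the way the field is interpolated. There are many other things that one could change without introducing binning. The fusion center could decode all messages jointly. A very large number of sensors could each use a long code of very low rate. The codebooks of neighboring sensors could be designed together, so that their cells have small intersections. We show that for the Gauss-Markov field, once the interpolation has been improved, none of these changes affects the leading term of the sum rate.

To prove such a statement we need a definition of coding without binning. We use the geometry of the encoder. An encoder that maps its input to the nearest codeword has convex cells, while binning gives one index to cells that are far apart. We therefore consider all encoders with convex cells.

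It is known from examples that convex cells can be suboptimal in network quantization~\cite{em}. Encoders with periodic cells are used for Brownian fields in~\cite{servetto} and for correlated Gaussian sources in~\cite{oe}. For band-limited signals, there are lower bounds on the error of oversampled scalar quantization that count the cells of a hyperplane arrangement~\cite{tv}, and schemes that trade quantizer precision for sensor density~\cite{kir}. The best placement of unquantized samples is a classical subject~\cite{ritter}. We are not aware of an earlier lower bound that separates convex encoders of unrestricted blocklength from distributed coding in a dense network.

The paper is organized as follows. We state the problem in Section~\ref{sec:problem} and the results in Section~\ref{sec:contrib}. The coding scheme is in Section~\ref{sec:scheme}. We prove the general lower bound in Section~\ref{sec:lower} and find the sharp constant in Section~\ref{sec:sharp}. Section~\ref{sec:compare} compares the rates with those of other schemes, and Section~\ref{sec:concl} concludes.

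\subsection{Problem statement}\label{sec:problem}

\subsubsection{Model for the field}

The snapshots $X^{(1)},X^{(2)},\ldots$ are independent copies of a centered stationary Gaussian field of unit variance. Its autocorrelation is $\rho(\tau)=\frac1{2\pi}\int S(\omega)e^{i\omega\tau}d\omega$. We assume throughout that for some positive constants $\nu,c_-,c_+$,
\begin{equation}\label{eq:spec}
c_-(1+\omega^2)^{-\nu-1/2}\le S(\omega)\le c_+(1+\omega^2)^{-\nu-1/2}\quad\mbox{for all }\omega .
\end{equation}
This holds for every Mat\'ern field. For the sharp constant we assume in addition that
\begin{equation}\label{eq:markov}
\nu=\tfrac12\quad\mbox{and}\quad\lim_{\omega\to\infty}\omega^2S(\omega)=2\alpha .
\end{equation}
The Gauss-Markov field, with $\rho(\tau)=e^{-\alpha|\tau|}$ and $S(\omega)=2\alpha/(\alpha^2+\omega^2)$, satisfies both conditions.

\subsubsection{Assumptions on the sensors}

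There are $N$ sensors, at distinct points $s_1,\ldots,s_N$ of $[0,1]$. For a blocklength $m$ we write $X(s)=(X^{(1)}(s),\ldots,X^{(m)}(s))\in\R^m$. In a {\em convex code}, sensor $k$ has a finite or countable partition of $\R^m$ into convex Borel sets, and its message $W_k$ is the index of the cell that contains $X(s_k)$. The partitions may differ between sensors and may be designed with full knowledge of $\rho$. We write $W_B=(W_k)_{k\in B}$, and $W$ for all the messages.

Nearest-neighbor encoding gives convex cells for any codebook, if ties are broken by a fixed order. This remains true if a penalty depending on the codeword is added to the squared distance, as in entropy-constrained quantization. Skipping samples, applying a linear transform first, and quantizing sub-blocks separately all preserve convexity. In particular, the class contains the point-to-point scheme of~\cite{klxl}, with scalar quantizers or with nearest-neighbor block codes.

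\subsubsection{Error criterion}

The reconstruction $\tilde X$ is an arbitrary function of $W$. Its error is
\[
J_{MSE}=\frac1m\int_0^1\cE\,|X(s)-\tilde X(s)|^2\,ds .
\]

\subsubsection{Sum rate}

We charge each sensor only the entropy of its message, so the sum rate is $R=\frac1m\sum_kH(W_k)$ nats per snapshot. A lower bound on $R$ applies both to fixed-length indices and to separate entropy coding. It does not apply if the indices are compressed further by Slepian-Wolf coding, which is a form of binning.

Let $\Rc(D)$ be the infimum of $R$ over all convex codes with $J_{MSE}\le D$. The infimum is also taken over $N$, $m$ and the sensor positions.

\subsection{Contributions}\label{sec:contrib}

Our main results are the following.

\begin{thm}\label{thm:order}
Under (\ref{eq:spec}), there are positive constants $c$ and $C$, depending only on the field, such that for all small enough $D$,
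\[
c\,D^{-1/(2\nu)}\log\frac1D\;\le\;\Rc(D)\;\le\;C\,D^{-1/(2\nu)}\log\frac1D .
\]
\end{thm}

\begin{thm}\label{thm:sharp}
Under (\ref{eq:spec}) and (\ref{eq:markov}),
\[
\Rc(D)=\Big(\frac\alpha6+o(1)\Big)\frac1D\log\frac1D\qquad\mbox{as }D\to0 .
\]
\end{thm}

Both upper bounds are attained by scalar quantizers on a regular grid, with the sum rate shared equally among arbitrarily many sensors. The main work is in the lower bounds, which must hold uniformly in $N$ and $m$.

\section{Point-to-point coding with interpolation}\label{sec:scheme}

In this section we prove the upper bounds. We use the encoders of~\cite{klxl} and a standard interpolation rule.

\subsection{Encoding and decoding}

Let $N$ be any multiple of an integer $K$, let $s_k=\frac{2k-1}{2N}$, and let $m=N/K$. At time $i$ the sensors with $k\equiv i \pmod m$ are active. There are $K$ of them, spaced $1/K$ apart. Each applies an optimal scalar quantizer with $M$ levels, whose mean square error is $O(M^{-2})$~\cite{gn}. This is a convex code in which each sensor has rate at most $\frac KN\log M$.

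Let $p=\lceil\nu\rceil$. The fusion center estimates the field at $s$ by the polynomial of degree $p$ through the quantized values of the $p+1$ active sensors nearest to $s$.

\subsection{Error analysis}

The interpolation weights are bounded by a constant depending on $p$. The interpolation error for the function $e^{i\omega s}$ is $O(\min\{1,|\omega/K|^{p+1}\})$, uniformly on $[0,1]$. Integrating its square against (\ref{eq:spec}), we see that the error with unquantized samples is $O(K^{-2\nu})$ at every point. Hence
\[
\sqrt{J_{MSE}}=O(K^{-\nu})+O(1/M).
\]

Under (\ref{eq:markov}) we have $p=1$, and dominated convergence gives $\sigma(\tau):=2-2\rho(\tau)\sim2\alpha|\tau|$ as $\tau\to0$. At a fraction $\theta$ of the way between two active sensors, the error with unquantized samples is
\[
(1-\theta)\,\sigma\Big(\frac\theta K\Big)+\theta\,\sigma\Big(\frac{1-\theta}K\Big)-\theta(1-\theta)\,\sigma\Big(\frac1K\Big)=\frac{2\alpha\theta(1-\theta)+o(1)}K .
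\]
The two end segments contribute $O(K^{-2})$ to the integrated error. Therefore
\[
\sqrt{J_{MSE}}\le\sqrt{\frac{\alpha+o(1)}{3K}}+O(1/M).
\]

\subsection{Sum rate}

Take $M=\lceil D^{-1/2}\log(1/D)\rceil$, so that $1/M=o(\sqrt D)$ and $\log M\sim\frac12\log(1/D)$. Then $J_{MSE}\le D$ can be met with $K=O(D^{-1/(2\nu)})$, and under (\ref{eq:markov}) with $K\sim\alpha/(3D)$. Since $R\le K\log M$, this proves the upper bounds in both theorems.

\section{A lower bound for convex codes}\label{sec:lower}

We first explain the idea. Consider the sensors in a short window, and suppose that the same vector of $\R^m$ is added to all their samples. Because the cells are convex, their messages can resolve this common shift at the fine scale $\sqrt D$ in some direction only if they also resolve it at every coarser scale. Each resolved direction therefore costs about $\frac12\log(1/D)$ nats. In the remaining directions, small shifts go almost unnoticed. We then show that such shifts can be multiplied by cutoff functions and added over the windows, and that they still go almost unnoticed when all messages are decoded jointly. This gives a large space of functions along which the fusion center learns almost nothing.

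We use three known facts. Here $\preceq$ is the order on symmetric matrices, $I$ is the identity matrix, and $P_F$ is the orthogonal projection onto $F$.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave. If a random vector has density $e^{-\Phi}$ with $\Phi$ smooth and $\nabla^2\Phi$ uniformly positive definite, its covariance is $\preceq\cE(\nabla^2\Phi)^{-1}$~\cite{bl}.
\item[(F2)] Let $U=\sqrt\gamma\,\Xi+G$, where $\Xi$ has finite moments and $G$ is an independent standard Gaussian vector. Put $e(\gamma)=\cE\tr\Cov(\Xi|U)$. Then $\frac d{d\gamma}I(\Xi;U)=\frac12e(\gamma)$~\cite{gsv} and $e'(\gamma)=-\cE\tr[\Cov(\Xi|U)^2]$~\cite{pp}.
\item[(F3)] Let $\mu$ have density proportional to $\exp(-\frac12|z|^2-V(z))$ on a finite-dimensional Euclidean space, where $V$ is smooth and convex with bounded Hessian. For every vector $u$,
\begin{equation}\label{eq:hs}
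|u|^2-\Var_\mu\langle u,z\rangle=\min_v\,\cE_\mu\big[\,|u-v|^2+\|\nabla v\|_\HS^2+\nabla^2V(v,v)\big].
\end{equation}
The minimum is over vector fields $v(z)$ in the Sobolev space $H^1(\mu)$. The minimizer is unique and linear in $u$.
\end{enumerate}
Fact (F3) is the variational form of the Helffer-Sj\"ostrand formula~\cite{hs}, which states that $\Var_\mu\langle u,z\rangle=\cE_\mu\langle u,({\cal L}+I+\nabla^2V)^{-1}u\rangle$, with ${\cal L}$ the operator of the form $\cE_\mu\|\nabla v\|_\HS^2$.

\subsection{The cost of resolving a direction}

The monotonicity used in the next proof is familiar from stochastic localization of log-concave measures~\cite{eldan,emik}.

\begin{lem}\label{lem:cost}
Let $\Xi$ be standard Gaussian in $\R^m$ and independent of $Y$. Let $W$ be discrete, with $\Pr(W=w\,|\,\Xi=\xi,Y=y)=e^{-\psi_{w,y}(\xi)}$, where each $\psi_{w,y}$ is smooth and $0\preceq\nabla^2\psi_{w,y}\preceq\Gamma I$. Suppose that $L=\log\Gamma\ge4$. Then there is a random subspace $F\subseteq\R^m$, determined by $(W,Y,\Xi)$ and an independent Gaussian vector $G_0$, such that
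\[
\cE\codim F\le\frac{2H(W)}L\Big(1+\frac6{\sqrt L}\Big),\qquad
\cE\tr\big[P_F\nabla^2\psi_{W,Y}(\Xi)\big]\le\frac{16\,\Gamma H(W)}{L^{3/2}} .
\]
\end{lem}

\pf
For $0\le t\le L$ define
\[
U_t=\sqrt{e^t-1}\,\Xi+G_0,\qquad \Sigma_t=e^t\Cov(\Xi\,|\,W,Y,U_t),\qquad\delta(t)=\cE\tr(I-\Sigma_t).
\]
The negative logarithm of the conditional density of $\Xi$ has Hessian $e^tI+\nabla^2\psi$. For $0\le x\le\Gamma$ we have $e^t/(e^t+x)\le1-x/(2\Gamma)$. So (F1) gives
\begin{equation}\label{eq:bl}
0\preceq\cE[\nabla^2\psi\,|\,W,Y,U_t]\preceq2\Gamma(I-\Sigma_t).
\end{equation}
In particular $0\preceq\Sigma_t\preceq I$. Applying (F2) conditionally on $(W,Y)$, we get
\[
\delta'(t)=-\cE\tr(\Sigma_t-\Sigma_t^2)\le0
\]
and
\[
H(W)\ge I(W;U_t|Y)=I(\Xi;U_t)-I(\Xi;U_t|W,Y)=\frac12\int_0^t\delta(t')\,dt'\ge\frac t2\,\delta(t).
\]
Thus $\delta_0:=\delta(L-\sqrt L)\le2H(W)/(L-\sqrt L)$. By the mean value theorem, there is a $t\in(L-\sqrt L,L)$ with
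\[
\cE\tr(\Sigma_t-\Sigma_t^2)\le\delta_0/\sqrt L .
\]

Let $F$ be spanned by the eigenvectors of $\Sigma_t$ with eigenvalue at least $\frac12$. An eigenvalue $x<\frac12$ satisfies $1\le(1-x)+2x(1-x)$, so
\[
\cE\codim F\le\delta_0(1+2/\sqrt L).
\]
An eigenvalue $x\ge\frac12$ satisfies $1-x\le2x(1-x)$, so (\ref{eq:bl}) gives
\[
\cE\tr[P_F\nabla^2\psi]\le4\Gamma\delta_0/\sqrt L .
\]
The stated bounds follow because $\sqrt L\ge2$.
\epf

\subsection{Smoothing and side information}\label{sec:setup}

Fix $\epsilon\in(0,1)$ and a convex code with finite sum rate $R$ and error at most $D$.

We first replace the input of quantizer $k$ by $\sqrt{1-\eta^2}X(s_k)+\eta G_k$, where the $G_k$ are independent standard Gaussian vectors. This does not change $H(W_k)$. Boundaries of convex sets have measure zero, so the probability that any message changes tends to zero with $\eta$. The decoder can be approximated in mean square by one that takes finitely many values. Hence, for some $\eta>0$, the new code has a decoder with $J_{MSE}\le(1+\epsilon)D$.

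From now on $W$ denotes the messages of this {\em smoothed code}. We discard cells of measure zero. Given $X(s_k)=x$, the observed message $W_k$ then has probability $e^{-V_k(x)}$, where $V_k$ depends on $W_k$. This probability is a Gaussian convolution of the indicator of a convex set. So $V_k$ is smooth, $\nabla^2V_k\preceq\eta^{-2}I$, and $V_k$ is convex by (F1). None of the bounds below depends on $\eta$.

Next we split the field. Let $b$ be a large parameter. Fix $\beta>0$ such that, for all large $b$,
\begin{equation}\label{eq:sz}
S_Z(\omega):=\beta(b^2+\omega^2)^{-\nu-1/2}\le(1-\epsilon)S(\omega)\quad\mbox{for all }\omega.
\end{equation}
Fix a smooth compactly supported function $\chi$ equal to $1$ on $[0,1]$. Define $a>0$ by $a^{-2}=\frac1{2\pi}\int|\hat\chi|^2/(\epsilon S)$, which is finite by (\ref{eq:spec}). For points $x_i\in[0,1]$ and real $c_i$, the Cauchy-Schwarz inequality in the frequency domain gives
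\[
a^2\Big(\sum_ic_i\Big)^2=a^2\Big(\sum_ic_i\chi(x_i)\Big)^2\le\epsilon\sum_{i,j}c_ic_j\rho(x_i-x_j).
\]
So $a\le1$, and $\epsilon\rho(s-s')-a^2$ is a covariance on $[0,1]$. Together with (\ref{eq:sz}), this allows us to write
\[
X(s)=a\,\Xi+Y(s)+Z(s),\qquad s\in[0,1].
\]
The three terms are independent and Gaussian, $\Xi$ is standard in $\R^m$, and the $m$ coordinates of $Z$ are independent stationary fields with spectral density $S_Z$. We give $\Xi$ and $Y$ to the fusion center, which can only lower its least error.

Let $\cH$ be the reproducing kernel space of $Z$. It consists of the functions $u:\R\to\R^m$ with
\[
\|u\|^2=\frac1{2\pi}\int\frac{|\hat u(\omega)|^2}{S_Z(\omega)}\,d\omega<\infty .
\]
Thus $\|u\|^2$ is $\beta^{-1}b^{2\nu}$ times the squared Sobolev norm of order $\nu+\frac12$ of $u(\cdot/b)$, and
\begin{equation}\label{eq:l2}
\int|u|^2\le\beta b^{-2\nu-1}\|u\|^2 .
\end{equation}
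Let $z=(Z(s_k))_k\in\R^{Nm}$ have covariance $A^{-1}$, and give $\R^{Nm}$ the inner product $\langle x,y\rangle_A=x^TAy$. The norm $|x|_A$ is the least value of $\|u\|$ over functions $u\in\cH$ that take the values $x$ at the sensors. When a function appears inside $\langle\cdot,\cdot\rangle_A$, we mean its values at the sensors.

For a set $B$ of sensors, the law $\mu_B$ of $z$ given $(\Xi,Y,W_B)$ has density proportional to
\[
\exp\Big(-\tfrac12|z|_A^2-\sum_{k\in B}V_k\big(a\Xi+Y(s_k)+z_k\big)\Big).
\]
We measure what $W_B$ reveals in the direction $u$ by the random quadratic form
\[
q_B(u)=|u|_A^2-\Var_{\mu_B}\langle u,z\rangle_A .
\]
We omit the subscript when $B$ is the set of all sensors. By (F3), $0\le q_B(u)\le\|u\|^2$.

There is a second description of $q_B$. Shift the mean of $z$ by $xu$, and consider the negative logarithm of the probability of the observed $W_B$ given $(\Xi,Y)$. Differentiating the Gaussian density shows that its second derivative at $x=0$ is $q_B(u)$. In particular, $q_B(u)$ depends only on the values of $u$ at the sensors in $B$.

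\subsection{Combining windows}

A {\em system of windows} with constant $C_1\ge1$ consists of intervals $I_1,\ldots,I_n$ of length at most $1/b$ and real functions $\varphi_i$. Each $\varphi_i$ is assigned to a window $I_{j(i)}$ and vanishes outside it, and at most two functions are assigned to each window. We require that $\sum_i\varphi_i^2\le1$ and that
\begin{eqnarray}
\Big\|\sum_i\varphi_ir_i\Big\|^2&\le&C_1\sum_i\|r_i\|^2\qquad\mbox{for all }r_i\in\cH,\label{eq:mult}\\
b^{2\nu}\sum_i|e_i|^2&\le&C_1\Big\|\sum_i\varphi_ie_i\Big\|^2\qquad\mbox{for all }e_i\in\R^m.\label{eq:riesz}
\end{eqnarray}

Let $B_j$ be the set of sensors in $I_j$. Let $\chi_j$ be a translate of $\chi(b\,\cdot)$ that equals $1$ on $I_j$. For $e\in\R^m$ we have $\|\chi_je\|^2=\Gamma|e|^2$, where $\Gamma=C_0b^{2\nu}$ and $C_0$ does not depend on $b$. We put
\[
L=\log\Gamma=2\nu\log b+O(1).
\]
Define the random $m\times m$ symmetric matrix $\Lambda_j$ by $e^T\Lambda_je=q_{B_j}(\chi_je)$. Then $0\preceq\Lambda_j\preceq\Gamma I$. By the second description of $q_B$,
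\begin{equation}\label{eq:hess}
a^2\Lambda_j=-\nabla_\xi^2\log\Pr(W_{B_j}=w\,|\,\Xi=\xi,Y)\quad\mbox{at }\xi=\Xi,\ w=W_{B_j}.
\end{equation}

The next lemma bounds the effect of joint decoding. It uses cutoff functions in the manner of the IMS localization of Schr\"odinger operators (see~\cite{simon}). This is where we use the fact that each message depends on the field at one point only.

\begin{lem}\label{lem:glue}
There are positive semidefinite matrices $\Omega_j$, determined by $(\Xi,Y,W)$, such that $\cE[\Omega_j\,|\,\Xi,Y,W_{B_j}]=\Lambda_j$ and, almost surely, for all vectors $e_i\in\R^m$,
\[
q\Big(\sum_i\varphi_ie_i\Big)\le C_1\sum_ie_i^T\Omega_{j(i)}e_i .
\]
\end{lem}

\pf
Apply (F3) to $\mu_{B_j}$ and the vector $\chi_je$, in the inner product given by $A$. Let $v^{j,e}(z)\in\R^{Nm}$ be the minimizer, with components $v_k^{j,e}\in\R^m$, and let $r^{j,e}=\chi_je-v^{j,e}$. The integrand in (\ref{eq:hs}) is
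\begin{equation}\label{eq:energy}
|r^{j,e}|_A^2+\|\nabla r^{j,e}\|_\HS^2+\sum_{k\in B_j}(v_k^{j,e})^T\nabla^2V_k\,v_k^{j,e}.
\end{equation}
This is a nonnegative quadratic form in $e$, and its mean under $\mu_{B_j}$ is $e^T\Lambda_je$. Let $e^T\Omega_je$ be its mean under $\mu$. The first claim is then the tower property of conditional expectation.

Now let $u=\sum_i\varphi_ie_i$, and write $v^i$ and $r^i$ for $v^{j(i),e_i}$ and $r^{j(i),e_i}$. In (\ref{eq:hs}) for the measure $\mu$, use the vector field with components
\[
v_k=\sum_i\varphi_i(s_k)\,v^i_k .
\]
It belongs to $H^1(\mu)$, since $\mu$ has a bounded density with respect to each $\mu_{B_j}$.

Because $\varphi_i\chi_{j(i)}=\varphi_i$, we have $u-v=\sum_i\varphi_ir^i$. Applying (\ref{eq:mult}) to extensions of least norm shows that (\ref{eq:mult}) also holds for the norm $|\cdot|_A$. We use it for the $r^i$, and for their derivatives along each vector of an orthonormal basis, to get
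\[
|u-v|_A^2+\|\nabla v\|_\HS^2\le C_1\sum_i\big(|r^i|_A^2+\|\nabla r^i\|_\HS^2\big).
\]
Finally, $\varphi_i(s_k)=0$ unless $k\in B_{j(i)}$. Since $\nabla^2V_k\succeq0$ and $\sum_i\varphi_i(s_k)^2\le1$, the Cauchy-Schwarz inequality gives
\[
v_k^T\nabla^2V_k\,v_k\le\sum_{i:\,k\in B_{j(i)}}(v_k^i)^T\nabla^2V_k\,v_k^i .
\]
So the integrand for $v$ is at most $C_1$ times the sum over $i$ of the integrands (\ref{eq:energy}). Taking the mean under $\mu$ completes the proof.
\epf

\subsection{Error analysis}

For a subspace $\cS\subseteq\cH$ with orthonormal basis $(u_l)$, let
\[
\Delta(\cS)=\sum_l\int_0^1|u_l(s)|^2\,ds .
\]
This is the integrated variance of the component of $Z$ along $\cS$. It does not depend on the basis, and it increases with $\cS$.

\begin{prop}\label{prop:main}
Consider a smoothed convex code and a system of windows, with $b$ large enough that (\ref{eq:sz}) holds and $L\ge4$. Let $h=\sum_jH(W_{B_j})$. There are random subspaces $F_1,\ldots,F_n$ of $\R^m$ such that
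\begin{equation}\label{eq:codim}
\cE\sum_j\codim F_j\le\frac{2h}L\Big(1+\frac6{\sqrt L}\Big),
\end{equation}
and such that the space $\cS=\{\sum_i\varphi_ie_i:e_i\in F_{j(i)}\}$ satisfies
\begin{equation}\label{eq:err}
\sqrt{\cE\Delta(\cS)}\le\sqrt{mJ_{MSE}}+C_2\sqrt{\frac h{b^{2\nu+1}L^{3/2}}} .
\end{equation}
The constant $C_2$ depends only on the field, $\epsilon$, $\beta$ and $C_1$.
\end{prop}

\pf
By (\ref{eq:hess}), Lemma~\ref{lem:cost} applies to each $W_{B_j}$. It gives subspaces $F_j$ that satisfy (\ref{eq:codim}). The subspace $F_j$ is determined by $(\Xi,Y,W_{B_j})$ and the independent vector $G_0$. Hence
\begin{equation}\label{eq:resid}
\cE\tr[P_{F_j}\Omega_j]=\cE\tr[P_{F_j}\Lambda_j]\le\frac{16\,\Gamma H(W_{B_j})}{a^2L^{3/2}} .
\end{equation}

Let $Q$ be the operator on $\cH$ of the form $q$, so that $0\preceq Q\preceq I$. By (\ref{eq:riesz}), the map from $u\in\cS$ to its coefficients $(e_i)$ has squared norm at most $C_1b^{-2\nu}$. Lemma~\ref{lem:glue} and (\ref{eq:resid}) therefore give
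\begin{equation}\label{eq:trace}
\cE\tr[P_\cS QP_\cS]\le C_1^2b^{-2\nu}\sum_i\cE\tr[P_{F_{j(i)}}\Omega_{j(i)}]\le\frac{32\,C_0C_1^2\,h}{a^2L^{3/2}} .
\end{equation}

Let $\kappa\in\cH$ represent evaluation of one coordinate at a point $s$. That coordinate of $Z(s)$ is the sum of $\langle\kappa,z\rangle_A$ and a Gaussian variable of variance $\|\kappa\|^2-|\kappa|_A^2$ that is independent of $(z,\Xi,Y,W)$. Its variance given $(\Xi,Y,W)$ is thus $\|\kappa\|^2-q(\kappa)$. Let $\iota:\cH\to L^2([0,1];\R^m)$ be the restriction map. Summing over coordinates and integrating over $s$, we obtain
\[
mJ_{MSE}\ge\cE\,\|(I-Q)^{1/2}\iota^*\|_\HS^2\ge\cE\,\|P_\cS(I-Q)\iota^*\|_\HS^2 .
\]
On the other hand,
\[
\sqrt{\Delta(\cS)}=\|P_\cS\iota^*\|_\HS\le\|P_\cS(I-Q)\iota^*\|_\HS+\|\iota\|\,\|P_\cS Q\|_\HS .
\]
Here $\|\iota\|^2\le\beta b^{-2\nu-1}$ by (\ref{eq:l2}), and $\|P_\cS Q\|_\HS^2\le\tr[P_\cS QP_\cS]$ because $Q^2\preceq Q$. Minkowski's inequality and (\ref{eq:trace}) now give (\ref{eq:err}).
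\epf

\subsection{Sum rate}

We now prove the lower bound of Theorem~\ref{thm:order}. Take $\epsilon=\frac12$ and $\beta=c_-/2$, and let $b$ be a large integer. Use the $b$ disjoint windows $I_j=(\frac{j-1}b,\frac jb)$ and the functions $\varphi_j(s)=\varphi(bs-j+1)$. Here $\varphi$ is a fixed nonzero smooth function with values in $[0,1]$ and support in $(0,1)$.

After rescaling by $b$, (\ref{eq:mult}) says that the map $(r_j)\mapsto\sum_j\varphi(\cdot-j+1)r_j$ is bounded from square-summable sequences in a Sobolev space to that space. For integer orders this follows from the product rule, since the supports are disjoint. For the order $\nu+\frac12$ it follows by interpolation. Condition (\ref{eq:riesz}) follows from (\ref{eq:l2}). So we have a system of windows with $C_1$ independent of $b$ and $m$, and $h\le mR$.

For $u=\sum_j\varphi_je_j$, condition (\ref{eq:mult}) with $r_j=\chi_je_j$ gives
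\[
\|u\|^2\le C_1\Gamma\sum_j|e_j|^2=O(b^{2\nu+1})\int_0^1|u|^2 .
\]
Hence $\Delta(\cS)\ge c_1b^{-2\nu-1}\dim\cS$ for a constant $c_1>0$.

Suppose that $R\le bL/5$. For large $b$, (\ref{eq:codim}) gives $\cE\dim\cS\ge mb/2$, so $\cE\Delta(\cS)\ge c_1mb^{-2\nu}/2$. The square of the last term in (\ref{eq:err}) is $O(mb^{-2\nu}/\sqrt L)$. It follows that
\[
\tfrac32D\ge J_{MSE}\ge c_1b^{-2\nu}/4
\]
whenever $b$ exceeds a constant that depends only on the field.

For small $D$, let $b$ be the largest integer with $c_1b^{-2\nu}>6D$. Then the last inequality fails, so $R>bL/5$. Since $b$ is of order $D^{-1/(2\nu)}$ and $L=\log(1/D)+O(1)$, Theorem~\ref{thm:order} is proved.
\epf

\section{The sharp constant}\label{sec:sharp}

\subsection{Mixing snapshots does not help}

Proposition~\ref{prop:main} compares a convex code with exact linear measurements of the $m$ snapshots. Different windows may measure different combinations of snapshots, so the problem does not split into $m$ scalar problems. The following lemma shows that this freedom gives no advantage over sampling each snapshot at regular intervals.

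\begin{lem}\label{lem:linear}
Let $t_0<\cdots<t_n$, let $F_1,\ldots,F_n$ be subspaces of $\R^m$, and put $F_0=F_{n+1}=\{0\}$. Let $\cS_0$ be the space of continuous functions $u:[t_0,t_n]\to\R^m$ with square-integrable derivative that vanish at both ends and take values in $F_j$ on $[t_{j-1},t_j]$. Let $(u_l)$ be an orthonormal basis of $\cS_0$ for the form $\int|u'|^2$, and put
\[
\Delta_0=\sum_l\int|u_l|^2,\qquad
\ell=\sum_{j=1}^n(t_j-t_{j-1})\dim F_j,\qquad
d=\sum_{j=1}^n\big[\dim F_j-\dim(F_j\cap F_{j+1})\big].
\]
Then $6\,d\,\Delta_0\ge\ell^2$.
\end{lem}

For $m=1$, this is the classical fact that $d$ Brownian bridges of total length $\ell$ have total integrated variance at least $\ell^2/(6d)$. The proof for general $m$ is in Appendix~\ref{app:linear}.

\subsection{Sum rate}

We now prove the lower bound of Theorem~\ref{thm:sharp}. Fix a small $\epsilon$ with $1/\epsilon$ an integer, and set
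\[
\beta=2\alpha(1-\epsilon)^2,\qquad b=\epsilon^2/D,\qquad w=\epsilon D .
\]
Condition (\ref{eq:sz}) holds for small $D$. For $|\omega|$ above a fixed threshold this follows from (\ref{eq:markov}), and below the threshold it follows from (\ref{eq:spec}), since $b\to\infty$. We have
\[
\|u\|^2=\beta^{-1}\int(|u'|^2+b^2|u|^2),\qquad L\sim\log(1/D).
\]
We may assume that $R\le\alpha L/D$, since otherwise there is nothing to prove. Below, the constants in $O(\epsilon)$ depend only on $\alpha$. The term $o(1)$ refers to $D\to0$ with $\epsilon$ fixed, and is uniform over codes.

{\em The windows.} Let $t_j=t_0+jw$ for $0\le j\le n=\lfloor1/w\rfloor-1$, where $t_0\in[0,w)$. Let $I_j=[t_{j-1}-\epsilon w,\,t_j+\epsilon w]$. A sensor lies in at most two windows, and if $t_0$ is chosen uniformly it lies in two with probability at most $2\epsilon$. We can therefore fix $t_0$ so that
\[
h\le(1+2\epsilon)mR .
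\]

Call $[t_{j-1}+\epsilon w,\,t_j-\epsilon w]$ the core of $I_j$. Let $\zeta_j$ be the continuous function that equals $1$ on the core, vanishes outside $I_j$, and is linear on the two remaining pieces. Let $g_j$ equal $0$ to the left of the core and $1$ to its right, and rise linearly across it. We assign the functions $\zeta_jg_j$ and $\zeta_j(1-g_j)$ to $I_j$.

These functions are nonnegative, their sum over all windows is at most $1$, and at most four are nonzero at any point. Their Lipschitz constants are at most $b$ times a constant depending on $\epsilon$. This gives (\ref{eq:mult}). On each core only $g_j$ and $1-g_j$ are present, so (\ref{eq:l2}) gives (\ref{eq:riesz}). The constant $C_1$ does not depend on $D$ or on the code.

We apply Proposition~\ref{prop:main}. The square of the last term of (\ref{eq:err}) is $o(1)\,mD$, so
\begin{equation}\label{eq:upper}
\cE\Delta(\cS)\le(1+\epsilon+o(1))\,mD .
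\end{equation}
Now replace $F_j$ by $\{0\}$ whenever $j$ is a multiple of $\epsilon^{-2}$. This shrinks $\cS$, so (\ref{eq:upper}) still holds. It increases $\Theta:=\sum_j\codim F_j$ by at most $m\epsilon^2n\le m\epsilon/D$. By (\ref{eq:codim}), for small $D$,
\begin{equation}\label{eq:count}
\cE[\Theta+m]\le m\Big(\frac{2R}L+\frac{O(\epsilon)}D\Big).
\end{equation}

{\em Comparison with Lemma~\ref{lem:linear}.} Take vectors $x_j\in F_j\cap F_{j+1}$ for $0<j<n$, and $x_0=x_n=0$. Let $\bar u$ be the piecewise linear function with $\bar u(t_j)=x_j$. For the form $\int|u'|^2$, the space $\cS_0$ is the orthogonal sum of the functions $\bar u$ and the functions that vanish at every $t_j$. The latter contribute $\sum_jw^2\dim F_j/6\le mw/6$ to $\Delta_0$. Also $d\le\Theta+m$ and $\ell=w(nm-\Theta)$. By Lemma~\ref{lem:linear}, the contribution $\bar\Delta$ of the functions $\bar u$ satisfies
\begin{equation}\label{eq:bar}
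\bar\Delta\ge\frac{\ell^2}{6(\Theta+m)}-\frac{mw}6 .
\end{equation}

To each $\bar u$ we associate the function
\[
u=\sum_j\zeta_j\big[(1-g_j)x_{j-1}+g_jx_j\big]\in\cS .
\]
It equals $x_j$ within distance $\epsilon w$ of $t_j$, is linear on each core, and vanishes outside $[t_0,t_n]\subseteq[0,1]$. Therefore
\[
\int|u'|^2=\frac1{1-2\epsilon}\int|\bar u'|^2,\qquad\int_0^1|u|^2\ge(1-2\epsilon)\int|\bar u|^2 .
\]
The zeros of $u$ are at most $w/\epsilon^2=\epsilon/b$ apart, so the Poincar\'e inequality gives $b^2\int|u|^2\le\epsilon^2\int|u'|^2$.

The trace of one positive quadratic form relative to another increases with the first form and decreases with the second. These comparisons thus give
\[
\Delta(\cS)\ge\frac{\beta(1-2\epsilon)^2}{1+\epsilon^2}\,\bar\Delta=2\alpha(1-O(\epsilon))\,\bar\Delta .
\]

{\em Conclusion.} By (\ref{eq:count}) and the assumption $R\le\alpha L/D$, we have $w\,\cE\Theta=O(\epsilon)m$. Hence $\cE\ell\ge(1-O(\epsilon))m$. The Cauchy-Schwarz inequality gives $\cE[\ell^2/(\Theta+m)]\ge(\cE\ell)^2/\cE[\Theta+m]$. Combining this with (\ref{eq:upper}), (\ref{eq:count}) and (\ref{eq:bar}), we find that for all small $D$,
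\[
(1+O(\epsilon))\,D\ge\frac\alpha3\Big(\frac{2R}L+\frac{O(\epsilon)}D\Big)^{-1}.
\]
That is, $R\ge(\alpha/6-O(\epsilon))L/D$. Since $\epsilon$ can be arbitrarily small, Theorem~\ref{thm:sharp} is proved.
\epf

\section{Comparison with other schemes}\label{sec:compare}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of the field on $[0,1]$. Consider the distributed scheme of~\cite{klxl} with test-channel noise variance $N\theta$. As $N\to\infty$, its sum rate and its error tend to
\[
\frac12\sum_i\log\Big(1+\frac{\lambda_i}\theta\Big)\qquad\mbox{and}\qquad\sum_i\frac{\lambda_i\theta}{\lambda_i+\theta}
\]
(see also~\cite{np}). Under (\ref{eq:spec}), $\lambda_i$ is of order $i^{-2\nu-1}$~\cite{widom}, so this scheme has sum rate of order $D^{-1/(2\nu)}$. By Theorem~\ref{thm:order}, the best convex code needs more by a factor of order $\log(1/D)$.

For the Gauss-Markov field, $\lambda_i\sim2\alpha/(\pi i)^2$. The formulas above then give the leading term for distributed coding, and reverse water-filling gives it for centralized coding. The point-to-point scheme of~\cite{klxl} has sum rate
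\[
\min_K\,-\frac K2\log\big[D-(1-e^{-2\alpha/K})\big],
\]
and the best $K$ is asymptotic to $2\alpha/D$. The four rates compare as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Scheme & Leading term of the sum rate as $D\to0$\\ \hline
Centralized coding & $(4/\pi^2)\,\alpha/D$\\
Distributed scheme of~\cite{klxl} & $(1/2)\,\alpha/D$\\
Best convex code (Theorem~\ref{thm:sharp}) & $(1/6)\,(\alpha/D)\log(1/D)$\\
Point-to-point scheme of~\cite{klxl} & $(\alpha/D)\log(1/D)$
\end{tabular}
\end{center}

The two schemes of~\cite{klxl} thus differ by an asymptotic factor of $2\log(1/D)$. Better interpolation removes a factor of $6$. No convex code removes any part of the remaining factor $\frac13\log(1/D)$, to leading order.

\section{Conclusions}\label{sec:concl}

We have found the order of the least sum rate of convex codes for Gaussian fields with power-law spectra, and its exact leading term under condition (\ref{eq:markov}), which includes the Gauss-Markov field. In the latter case, long blocks, joint codebook design and joint decoding give no first-order gain over scalar quantizers with linear interpolation, at any sensor density.

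The results are asymptotic in $D$, and our error terms decrease slowly, so they do not rank the schemes at moderate distortion. We have not found the constant for $\nu\ne\frac12$. The proof also does not cover band-limited fields, whose reproducing kernel spaces contain no nonzero compactly supported functions.

\appendix
\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Let $G(s)=\sum_lu_l(s)u_l(s)^T$. This is the diagonal of the reproducing kernel of $\cS_0$. It is continuous, and $\Delta_0=\int\tr G$. Put $E_j=F_j\cap F_{j+1}$.

For $s\in(t_{j-1},t_j)$ and $x\in F_j$, consider the paths that obey the constraints and have $u(s)=x$. Write $x^TP_-(s)^{-1}x$ for the least value of $\int_{t_0}^s|u'|^2$, and $x^TP_+(s)^{-1}x$ for the least value of $\int_s^{t_n}|u'|^2$. This defines positive definite operators $P_\pm(s)$ on $F_j$. At $s=t_j$, the same two minima define positive definite operators $\Pi_{j,-}$ and $\Pi_{j,+}$ on $E_j$, which we extend by zero. Inverses of these are taken on $E_j$.

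The least total energy of a path through $x$ is the quadratic form of $G(s)^{-1}$. Hence
\begin{equation}\label{eq:green}
G(s)=(P_-^{-1}+P_+^{-1})^{-1}\mbox{ on }F_j,\qquad G(t_j)=(\Pi_{j,-}^{-1}+\Pi_{j,+}^{-1})^{-1}\mbox{ on }E_j,
\end{equation}
and these operators vanish on the orthogonal complements. Optimal paths are linear between $s$ and the neighboring nodes. Minimizing over the value at the node gives
\[
P_-(s)=\Pi_{j-1,-}+(s-t_{j-1})I,\qquad P_+(s)=\Pi_{j,+}+(t_j-s)I,
\]
where $I$ is the identity on $F_j$. We use these formulas to define one-sided limits at the nodes. By the definitions, $\Pi_{j,-}^{-1}$ is the compression of $P_-(t_j-)^{-1}$ to $E_j$, and $\Pi_{j,+}^{-1}$ is the compression of $P_+(t_j+)^{-1}$ to $E_j$.

The operator $T=P_-+P_+$ is positive definite and constant on each interval, and
\[
G=P_-T^{-1}P_+=P_--P_-T^{-1}P_- .
\]
Define $\vartheta=T^{-1/2}P_-T^{-1/2}$ and $\Psi=\vartheta-\vartheta^2=T^{-1/2}GT^{-1/2}\succeq0$. We will show that
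\begin{equation}\label{eq:two}
\int\tr(T^{-1}\Psi)=\frac d6\qquad\mbox{and}\qquad\int\tr\Psi\ge\frac\ell6 .
\end{equation}
Since $\Delta_0=\int\tr(T\Psi)$, the Cauchy-Schwarz inequality then gives
\[
\frac{\ell^2}{36}\le\Big(\int\tr\Psi\Big)^2\le\int\tr(T\Psi)\int\tr(T^{-1}\Psi)=\frac{d\,\Delta_0}6,
\]
which is the lemma.

{\em The identity in (\ref{eq:two}).} Let $f(x)=x^2/2-x^3/3$. On each interval $\vartheta'=T^{-1}$, so
\[
\frac d{ds}\tr f(\vartheta)=\tr(T^{-1}\Psi).
\]
We compare the eigenvalues of $\vartheta$ on the two sides of $t_j$. Let $\gamma_1,\ldots,\gamma_{\dim E_j}$ be the eigenvalues of $\Pi_{j,-}^{-1}\Pi_{j,+}$ on $E_j$.

At $t_j-$, the operator $\vartheta$ is similar to $(I+P_-^{-1}\Pi_{j,+})^{-1}$. Its eigenvalues are the numbers $1/(1+\gamma_i)$, together with $\dim F_j-\dim E_j$ ones. At $t_j+$, the operator $I-\vartheta$ is similar to $(I+P_+^{-1}\Pi_{j,-})^{-1}$. So the eigenvalues of $\vartheta$ are again the numbers $1/(1+\gamma_i)$, now together with zeros. Also $\vartheta=0$ at $t_0+$ and $\vartheta=I$ at $t_n-$. Since $f(0)=0$ and $f(1)=\frac16$, summing over the intervals gives the identity.

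{\em The inequality in (\ref{eq:two}).} On each interval,
\[
G'=I-P_-T^{-1}-T^{-1}P_-,\qquad G''=-2T^{-1}.
\]
Let $y=\tr(GG')$. Using $P_-T^{-1}=GP_+^{-1}$ and (\ref{eq:green}), we can write $y$ in two ways:
\[
y=\tr G-2\tr(G^2P_+^{-1})=2\tr(G^2P_-^{-1})-\tr G .
\]
The range of $G(t_j)$ is $E_j$. So, with $G=G(t_j)$,
\[
y(t_j+)=\tr G-2\tr(G^2\Pi_{j,+}^{-1}),\qquad y(t_j-)=2\tr(G^2\Pi_{j,-}^{-1})-\tr G .
\]
These are equal by (\ref{eq:green}). Thus $y$ is continuous. It vanishes at $t_0$ and $t_n$, and so $\int y'=0$.

On each interval $y'=\tr(G'^2)-2\tr\Psi$. Now $G'$ is the symmetric part of $I-2P_-T^{-1}$, which is similar to $I-2\vartheta$. For any real matrix, the trace of its square is at most the trace of the square of its symmetric part. Hence
\[
\tr(G'^2)\ge\tr(I-2\vartheta)^2=\dim F_j-4\tr\Psi .
\]
So $y'\ge\dim F_j-6\tr\Psi$ on $(t_{j-1},t_j)$. Integrating gives $0\ge\ell-6\int\tr\Psi$, as required.
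\epf

\end{document}
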